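\documentclass[9pt,technote]{IEEEtran}

\usepackage{cite}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Rate-Cost Bounds for Nonlinear Control\\ at Low and High Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We bound the bit rate needed to control a stochastic, possibly nonlinear, system over $n$ stages in terms of the minimum directed information per stage, $F$. Known general bounds carry an overhead of at least one bit per stage, however small $F$ is. We remove this overhead for systems in which actions have bounded influence $L$: if the average cost may rise by $\varepsilon L$, $0<\varepsilon\le1$, then $16F/\varepsilon+9/n$ bits per stage suffice. At low rates the order $F/\varepsilon$ is optimal in the worst case. The class includes sampled diffusions on a torus with Lipschitz drift and cost, with $L$ independent of the sampling period. For arbitrary systems and no increase in cost, we find the worst-case rate at both extremes, up to $1/n$: it tends to one bit as $F\to0$, and it is $F+\log_2F+\kappa+o(1)$, with $\kappa\approx0.10995$, as $F\to\infty$.
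\end{abstract}

\section{Introduction}

A remote controller often learns the state of its plant only through a digital link. Every bit has to arrive before the action that relies on it, so the long blocks of classical source coding are unavailable. The \emph{rate-cost function} $R_n(D)$ is the least number of bits per stage that holds the average cost over $n$ stages to $D$. Its natural benchmark is $F_n(D)$, the least directed information per stage among policies of cost at most $D$.

Atay, Chandrasekaran, and Kostina~\cite{Atay} compared the two for arbitrary systems. Writing $F=F_n(D)$, they proved
\begin{equation}\label{eq:source}
F\le R_n(D)\le F+\log(F+3.4)+2+\tfrac1n .
\end{equation}
Their argument applies the strong functional representation lemma (SFRL) once per stage. Li~\cite{LiOpt} has since found the optimal constant in that lemma. Inserting his results in the proof of~\eqref{eq:source} gives the best general bounds we know of:
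\begin{align}
R_n(D)&\le F+\log(F+4)+1.24+\tfrac1n, \label{eq:sota1}\\
R_n(D)&\le F+\log F+1.0812+o(1)+\tfrac1n\quad(F\to\infty). \label{eq:sota2}
\end{align}

These bounds say little when $F$ is small, as it is for a plant sampled much faster than it evolves. With sampling period $\Delta$, the bound~\eqref{eq:sota1} exceeds $3/\Delta$ bits per unit time, even if the directed information per unit time stays bounded as $\Delta\to0$. A better one-stage lemma cannot repair this, because a code that speaks at every stage sends at least one bit per stage. The encoder must usually be silent, while the controller must still act at every stage.

In this paper, we construct a code of this kind for systems in which actions have bounded influence. At the price of a small increase in cost, its rate is proportional to $F$, apart from $9$ bits in total. For arbitrary systems at the exact cost level, we also determine the optimal overhead, up to $1/n$, as $F\to0$ and as $F\to\infty$.

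\subsection{Information measures}

Let $[n]=\{1,\ldots,n\}$ and $X_{[n]}=(X_1,\ldots,X_n)$. We write $\log$ for the binary logarithm, $\KL(P\|Q)$ for relative entropy in bits, and $\KL_e$ for relative entropy in nats. The total mass of a measure $\pi$ is $|\pi|$. Directed information~\cite{Massey} is
\begin{equation*}
I(X_{[n]}\to U_{[n]})=\sum_{t=1}^n I(X_{[t]};U_t\mid U_{[t-1]}).
\end{equation*}

\subsection{System model and problem formulation}

We use the model of~\cite{Atay}. States $X_t\in\mc X$ and actions $U_t\in\mc U$ take values in standard Borel spaces. A \emph{system} consists of kernels $P_{X_t|X_{[t-1]},U_{[t-1]}}$ and a measurable cost $c\colon\mc X\times\mc U\to[0,\infty)$. A \emph{code} consists of encoder kernels $P_{B_t|X_{[t]},B_{[t-1]}}$ and controller kernels $P_{U_t|B_{[t]},U_{[t-1]}}$; the two terminals share no randomness. The message $B_t$ belongs to a prefix-free set of binary strings determined by $B_{[t-1]}$, and has length $\ell(B_t)$.

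A stage is \emph{silent} if $B_t$ is the empty string. A prefix-free set that contains the empty string contains nothing else, so silence is determined by the earlier messages. In particular, the timing of transmissions carries no free information.

The rate and the cost of a code are
\begin{equation*}
\frac1n\sum_{t=1}^n\EE[\ell(B_t)]
\qquad\text{and}\qquad
\frac1n\sum_{t=1}^n\EE[c(X_t,U_t)] .
\end{equation*}
For $0\le D<\infty$, $R_n(D)$ is the infimum of the rate over codes of cost at most $D$. Likewise, $F_n(D)$ is the infimum of $\frac1nI(X_{[n]}\to U_{[n]})$ over \emph{policies} $(P_{U_t|X_{[t]},U_{[t-1]}})_{t\le n}$ of cost at most $D$.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:low}, concerns systems of influence at most $L$ (Definition~\ref{def:influence}). Roughly, this means that rewriting $k$ consecutive actions changes the total cost by at most $Lk$. For such systems and $0<\varepsilon\le1$,
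\begin{equation}\label{eq:intro-main}
R_n(D+\varepsilon L)\le\frac{16}{\varepsilon}F_n(D)+\frac9n .
\end{equation}
Thus the bit rate vanishes with the directed information, up to $9/n$, for any alphabets and however much memory the policy uses. Propositions~\ref{prop:low} and~\ref{prop:exact} show that the factor $1/\varepsilon$ is needed, and that~\eqref{eq:intro-main} fails for general systems even if the cost is bounded.

In the code behind~\eqref{eq:intro-main}, the controller acts on a random draft of the action sequence. The encoder tracks the draft's likelihood deficit, which later stages may cancel. It pays off what remains at sparse prearranged times by rewriting the end of the draft. A potential function shows that the accumulated deficit is at most linear in the directed information.

Theorem~\ref{thm:exact} has the same hypotheses as~\eqref{eq:source}. It lowers the constant $1.0812$ in~\eqref{eq:sota2} to $\kappa<0.11$, and the limiting overhead $3.24$ in~\eqref{eq:sota1}, as $F\to0$, to $1$. Both constants are optimal. We claim no improvement for intermediate $F$ at the exact cost level.

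\subsection{Related work}

\paragraph*{Rate-limited control}
For linear systems with quadratic cost, quantizer constructions approach the directed-information bound up to an additive term per stage~\cite{Tanaka,KostinaHassibi}. The bound~\eqref{eq:source} extends this to nonlinear systems, and~\cite{AtaySTIC} evaluates $\lim_nF_n(D)$ when the next state depends only on the last action. Guo and Kostina~\cite{GuoKostina} obtain optimal causal codes of finite rate per unit time for a class of continuous Markov processes. Their encoders choose transmission times from the data, which the present model does not allow for free.

\paragraph*{Functional representation lemmas}
The SFRL and its Poisson construction are due to Li and El Gamal~\cite{LiElGamal}, with refinements in~\cite{LiAnantharam,LiLayered,Hill,LiOpt}. For simulating a channel of mutual information $I$, the worst-case conditional \emph{entropy} is $I+\log I+0.0811\ldots+o(1)$~\cite{LiOpt}. Our $\kappa$ is the corresponding constant for integer codeword lengths. The random-subset example of~\cite[Thm.~10]{LiOpt} can be read as a source-coding problem, and so already shows that the term $\log F$ is needed. Our high-rate converse borrows its idea of spreading the information density over many scales.

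\paragraph*{Drafting and correcting}
Sampling a transcript from a prior and then correcting it is a standard method in interactive compression~\cite{BBCR}, where outputs have no deadlines. It also underlies speculative decoding~\cite{Leviathan}, whose accept-or-resample step we use in Theorem~\ref{thm:exact}(a). The clipped likelihood ratio and the residual measure in our main construction are those of block verification, due to Sun et al.~\cite{Sun}. The elements added here are the deferral of corrections to scheduled slots and the bounds on the resulting backlog and description length. The backlog bound is modeled on Kingman's drift argument for queues~\cite{Kingman}.

\section{Rate-Cost Bounds}

\subsection{Converse and achievability under bounded influence}

Here we consider systems of the form
\begin{equation}\label{eq:plant}
X_1=f_1(W_1),\qquad X_{t+1}=f_{t+1}(X_t,U_t,W_{t+1}),
\end{equation}
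with measurable $f_t$ and independent standard Borel noises $W_t$.

\begin{definition}\label{def:influence}
The system~\eqref{eq:plant} has \emph{influence at most} $L<\infty$ if there is a measurable pseudometric $d\colon\mc X^2\to[0,\infty]$ with two properties.
\begin{itemize}
\item[(i)] For all $t,x,x',u$, the laws of $f_{t+1}(x,u,W_{t+1})$ and $f_{t+1}(x',u,W_{t+1})$ have a coupling $(X_+,X'_+)$, measurable in $(x,x',u)$, such that
\begin{equation*}
c(x,u)+\EE[d(X_+,X'_+)]\le c(x',u)+d(x,x').
\end{equation*}
\item[(ii)] Let two trajectories leave the same state at the same time, and run for $k$ stages with the same noise values and arbitrary actions. Then the absolute difference of their costs over these stages, plus the $d$-distance between the states they reach, is at most $Lk$.
\end{itemize}
\end{definition}

Property (i) says that $d$ bounds the future cost of a state discrepancy, as a bisimulation metric does~\cite{Ferns}. Property (ii) limits the discrepancy that $k$ actions can create. Section~\ref{sec:examples} gives examples. We begin with the limit on what can be achieved in this class.

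\begin{proposition}[Converse]\label{prop:low}
Let $0<\varepsilon\le1/8$, $0<F\le4\varepsilon$, and $k=\lfloor4\varepsilon/F\rfloor$. There are a system with three states, two actions, and influence at most $1$, and a level $D$, such that for every multiple $n$ of $k$,
\begin{equation*}
F_n(D)\le F,\qquad R_n(D+\varepsilon)\ge\frac{F}{8\varepsilon}.
\end{equation*}
\end{proposition}
See Section~\ref{sec:proof-prop-low} for the proof.

Our codes use the following known construction as a subroutine. Its short justification is recalled in Section~\ref{sec:tools}.

\begin{lemma}[Poisson representation~\cite{LiElGamal,LiAnantharam}]\label{lem:pfr}
Let $P\ll Q$ and $r=dP/dQ$. Let $Y_1,Y_2,\ldots$ be i.i.d.\ with law $Q$, let $\tau_1<\tau_2<\cdots$ be an independent unit-rate Poisson process, and let $K$ minimize $\tau_k/r(Y_k)$. Then $Y_K\sim P$, and given $Y_K=y$, the variable $K-1$ is geometric on $\{0,1,\ldots\}$ with mean at most $r(y)$. The Elias code~\cite{Elias}, of lengths $2\lfloor\log k\rfloor+1$, describes $K$ in at most $2\,\KL(P\|Q)+3$ bits on average.
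\end{lemma}

\begin{theorem}[Achievability]\label{thm:low}
If the system has influence at most $L$, then for all $n\ge1$, $D\ge0$, and $0<\varepsilon\le1$,
\begin{equation*}
R_n(D+\varepsilon L)\le\frac{16}{\varepsilon}F_n(D)+\frac9n .
\end{equation*}
\end{theorem}
See Section~\ref{sec:proof-thm-low} for the proof. In the range of Proposition~\ref{prop:low}, the two results determine the worst-case rate over long horizons up to an absolute factor.

\subsection{Arbitrary systems at the exact cost level}

Let $\tau$ be exponential with mean $1$, and define
\begin{equation*}
\psi(x)=\EE\lceil x+\log\tau\rceil-x,\qquad
\kappa=\psi^*+\log e-1,
\end{equation*}
where $\psi^*$ is the maximum of the continuous $1$-periodic function $\psi$. With $\gamma$ denoting Euler's constant, the Fourier series of $\lceil y\rceil-y$ gives
\begin{equation*}
\psi(x)=\tfrac12-\gamma\log e+\sum_{k\ge1}\frac{\operatorname{Im}\bigl[e^{2\pi ikx}\,\Gamma(1+2\pi ik/\ln2)\bigr]}{\pi k}.
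\end{equation*}
Since $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh\pi\omega$, the sum is below $2\cdot10^{-6}$ in modulus. Hence $\kappa$ is within $2\cdot10^{-6}$ of $(1-\gamma)\log e-\frac12\approx0.109949$.

\begin{proposition}[Converse]\label{prop:exact}
\hfill
\begin{itemize}
\item[(a)] For each integer $M\ge2$ there is a finite system with costs in $\{0,1\}$ such that, for all $n$ and $\varepsilon>0$, $F_n(0)\le\log\frac{M}{M-1}$, $R_n(0)\ge1$, and $R_n(\varepsilon)\ge1-\varepsilon-M/n$.
\item[(b)] For each $\eta>0$ and all sufficiently large $F$, there are a system and a level $D$ such that, for all $n$, $F_n(D)\le F$ and $R_n(D)\ge F+\log F+\kappa-\eta$.
\end{itemize}
\end{proposition}

\begin{theorem}[Achievability]\label{thm:exact}
Consider any system, $n$, and $D$ with $F_n(D)\le F$.
\begin{itemize}
\item[(a)] If $F\le1$, then $R_n(D)\le1+7\sqrt F+1/n$.
\item[(b)] For each $\eta>0$ there is $F_0$, depending only on $\eta$, such that $F\ge F_0$ implies
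\begin{equation*}
R_n(D)\le F+\log F+\kappa+\eta+\tfrac1n .
\end{equation*}
\end{itemize}
\end{theorem}
These are proved in Sections~\ref{sec:proof-prop-exact} and~\ref{sec:proof-thm-exact}.

\section{Special Cases and Examples}\label{sec:examples}

We check Definition~\ref{def:influence} for several classes. In each of them, $L$ does not depend on the horizon.

\subsection{Sequential (causal) source coding}\label{sec:sources}

Suppose that the actions do not affect the states and that $0\le c\le1$. The source may have arbitrary memory: appending the past states to the current one gives the form~\eqref{eq:plant} and changes neither $R_n$ nor $F_n$. Take $d(x,x')=\infty$ for $x\ne x'$. Then (i) and (ii) hold with $L=1$. So zero-delay coding with excess distortion $\varepsilon$ needs at most $16/\varepsilon$ times the causal rate-distortion function, plus $9/n$.

\subsection{Mixing and contractive systems}

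Consider a Markov system with finite alphabets and $0\le c\le1$. Suppose that, under each action, the next-state laws from any two states are within total variation $1-\alpha$, where $\alpha>0$. The maximal coupling and $d=\one\{x\ne x'\}/\alpha$ give $L=1+1/\alpha$. The static systems of~\cite{AtaySTIC} have $\alpha=1$.

Next let $\mc X=\RR^p$, and suppose that
\begin{align*}
\|f_t(x,u,w)-f_t(x',u',w)\|&\le(1-\alpha)\|x-x'\|+\alpha'\one\{u\ne u'\},\\
|c(x,u)-c(x',u')|&\le\|x-x'\|+\one\{u\ne u'\}.
\end{align*}
Coupling through a common noise and taking $d=\|x-x'\|/\alpha$ gives $L=1+\alpha'/\alpha$.

\subsection{Sampled nonlinear diffusions}

On the torus $\RR^p/\mathbb Z^p$, let
\begin{equation*}
X_{t+1}=X_t+\Delta\,b(X_t,U_t)+\sqrt\Delta\,W_{t+1},
\end{equation*}
with standard Gaussian noise and $0<\Delta\le1/2$. Assume that $b$ and $c$ are bounded by $M$ and are $M$-Lipschitz in the state. The drift may be multistable or chaotic.

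We use reflection coupling with a concave distance, following Eberle~\cite{Eberle}. Let $\Phi$ be the standard normal distribution function, $\lambda=2(M+1)$, and $g(r)=2\Phi(\lambda r)-1$. Two states at distance $r\le\sqrt p$ have, after lifting to $\RR^p$, next-state means at distance $\wh r\le(1+M\Delta)r$. Run mirror-image Brownian motions from these means for time $\Delta$, merging them if they meet. Their distance is a Brownian motion of variance $4$ per unit time, absorbed at $0$. As $g$ is odd, absorption does not change the expectation of $g$. The new distance $r_+$ on the torus therefore satisfies
\begin{align*}
\EE[g(r_+)]&\le g\bigl(\wh r/\sqrt{1+4\lambda^2\Delta}\bigr)\le g((1-\Delta)r)\\
&\le g(r)-\Delta\,r\,g'(\sqrt p).
\end{align*}
So (i) holds for the metric $d=Mg(r)/(\Delta g'(\sqrt p))$. In $k$ stages with a common noise, two trajectories separate by at most $2Mk\Delta$. So (ii) holds with $L=M+2M^2g'(0)/g'(\sqrt p)$.

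This constant can be large, but it does not depend on $\Delta$. Theorem~\ref{thm:low} gives
\begin{equation*}
\frac{R_n(D+\varepsilon L)}{\Delta}\le\frac{16}{\varepsilon}\cdot\frac{F_n(D)}{\Delta}+\frac{9}{n\Delta}.
\end{equation*}
Over a fixed duration $n\Delta$, the bit rate per unit time thus stays bounded as $\Delta\to0$ whenever the directed information per unit time does. The upper bounds~\eqref{eq:source} and~\eqref{eq:sota1}, divided by $\Delta$, diverge.

\section{Proofs}

\subsection{Common tools}\label{sec:tools}

\emph{Justification of Lemma~\ref{lem:pfr}.}
By the mapping theorem, $\tau=\tau_K/r(Y_K)$ is a unit exponential independent of $Y_K\sim P$. Given $\tau$ and $Y_K=y$, the other points form a Poisson process on $\{(t,y')\colon t>\tau r(y')\}$. Hence $K-1$ is Poisson with mean $\tau\int(r(y)-r)^+dQ$, and averaging over $\tau$ makes it geometric. Finally, $\EE_P[1/r]\le1$ and Jensen's inequality give $\EE\log K\le\EE_P\log(1+r)\le\KL(P\|Q)+1$.

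\smallskip
The next lemma removes shared randomness by the time-sharing argument of~\cite{LiElGamal,Atay}.

\begin{lemma}\label{lem:derand}
Let $Z,X_{[n]},B_{[n]},U_{[n]}$ be standard Borel random variables. Suppose that $U_t$ is a function of $(Z,B_{[t]})$, that $B_t$ lies in a prefix-free set determined by $(Z,B_{[t-1]})$, and that given $(Z,X_{[t-1]},B_{[t-1]})$ the state $X_t$ follows the system kernel. If the rate is at most $R<\infty$ and the cost is at most $D$, then $R_n(D)\le R+1/n$.
\end{lemma}

\emph{Proof.}
For almost every $z$, the conditional laws of $B_t$ given $X_{[t]}$, $B_{[t-1]}$, and $Z=z$ form an encoder. Together with the deterministic controller, it reproduces the joint law given $Z=z$. The mean of an integrable random vector in $\RR^2$ lies in the convex hull of any set containing the vector almost surely. By Carath\'eodory's theorem, the overall rate-cost pair thus lies in a possibly degenerate triangle spanned by the pairs of three such codes. Decrease its rate coordinate until it reaches an edge. This gives a mixture of two codes. The encoder draws one of them privately and announces the choice by one bit prefixed to $B_1$.
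\hfill$\square$

\smallskip
\emph{Stagewise simulation.}
In each achievability proof we may assume $F_n(D)<\infty$. We fix $F'>F_n(D)$ and a policy of cost at most $D$ and directed information at most $nF'$, and let $F'\downarrow F_n(D)$ at the end. Call this policy \emph{ideal}. Let $Q$ be the law of its action sequence, and put $\nu=F'\ln2$.

Suppose that at each stage the terminals use fresh shared randomness to draw $U_t$ exactly from $P_{U_t|X_{[t]},U_{[t-1]}}$, with proposal $Q_{U_t|U_{[t-1]}}$. Then the closed loop has the ideal law, and the expected divergences between targets and proposals sum to at most $nF'$. In particular, Lemmas~\ref{lem:pfr} and~\ref{lem:derand} give
\begin{equation}\label{eq:crude}
R_n(D)\le2F'+3+\tfrac1n .
\end{equation}

\emph{A residual inequality.}
Let $\phi(x)=x\ln x-x+1\ge0$. For a function $g\ge0$ with finite integral $\bar g$ under a probability measure $Q'$, and for $0<\theta\le1$,
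\begin{equation}\label{eq:residual}
\int g\ln\frac g{\bar g}\,dQ'\le\theta+\frac1\theta\int\phi(1+g)\,dQ' .
\end{equation}
Indeed, $g\ln\frac{g}{e\theta}\le\phi(1+g)/\theta$, because both sides vanish at $g=0$ and their derivatives satisfy $\ln(g/\theta)\le\ln(1+g/\theta)\le\theta^{-1}\ln(1+g)$. Integrate this and add $\bar g\ln(e\theta/\bar g)\le\theta$.

\subsection{Proof of Proposition~\ref{prop:low}}\label{sec:proof-prop-low}

Put $\delta=kF/(8\varepsilon)\in(\frac14,\frac12]$ and $q=2\varepsilon/\delta\le1$. Divide time into periods of $k$ stages. The state is constant within a period, and is drawn independently for each period: it is $0$, $1$, or $*$ with probabilities $q/2$, $q/2$, and $1-q$. The actions are $0$ and $1$, and $c(x,u)=\one\{x\ne*,\,u\ne x\}$. The influence is at most $1$ by Section~\ref{sec:sources}.

Consider the policy that holds one action through each period, equal to the state with probability $\frac12+\delta$, or uniform if the state is $*$. Its cost is $D=q(\frac12-\delta)$. The binary entropy at $\frac12-\delta$ is at least $1-4\delta^2$, so $F_n(D)\le4q\delta^2/k=F$.

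For any code, whether a period is entirely silent is determined by the messages before it. In such a period the actions are independent of the state, and the expected cost per stage is $q/2$. Since $D+\varepsilon=(1-\delta)q/2$, a code meeting this level has an expected fraction at least $\delta$ of periods that are not entirely silent. Each carries at least one bit, so the rate is at least $\delta/k=F/(8\varepsilon)$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:proof-thm-low}

Fix an ideal policy, with $F'$, $Q$, and $\nu$ as above. If $\nu\ge\varepsilon/2$, then $2F'+3\le16F'/\varepsilon$ and~\eqref{eq:crude} suffices. Otherwise set
\begin{equation}\label{eq:params}
m=\Bigl\lceil\frac{\varepsilon^2}{4\nu}\Bigr\rceil,\qquad\rho=\frac{2m\nu}{\varepsilon}.
\end{equation}
Then $\varepsilon/2\le\rho<1$; for the upper bound when $m\ge2$, use $m\le2(m-1)<\varepsilon^2/(2\nu)$. Cut the horizon into $N=\lceil n/m\rceil$ blocks of lengths $m_j$, all equal to $m$ except possibly the last. There are four steps:
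\begin{enumerate}
\item building a code that runs on a virtual copy of the system;
\item showing that its final draft has the ideal law;
\item counting the rewritten actions and the bits;
\item coupling the virtual system to the actual one.
\end{enumerate}

\smallskip
\emph{Step 1: Drafts and revisions.}
Let $W$ be the noise sequence of a virtual copy of~\eqref{eq:plant}. Given $W=w$, a string of actions determines the virtual states, so the ideal policy induces a law $P^w$ on action sequences. By the chain rule, $I_w=\KL_e(P^w\|Q)$ satisfies
\begin{equation}\label{eq:info}
\EE[I_W]=I(X_{[n]}\to U_{[n]})\ln2\le n\nu .
\end{equation}

For a string $y$ of $j-1$ blocks, let $P_j(\cdot|y)$ and $Q_j(\cdot|y)$ be the laws of block $j$ under $P^w$ and $Q$, and let $i_j(y)=\KL_e(P_j(\cdot|y)\|Q_j(\cdot|y))$. The kernel $P_j$ involves $w$ only up to the last stage of block $j$. Wherever $i_j(y)=\infty$, replace $P_j(\cdot|y)$ by $Q_j(\cdot|y)$; by~\eqref{eq:info}, this leaves $P^w$ unchanged for almost every $w$. Densities are chosen jointly measurable. Until~\eqref{eq:totals}, we fix such a $w$ with $I_w<\infty$.

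After block $j$, both terminals know a \emph{draft} $V_j$, which is a string of $j$ blocks. The encoder also holds a weight $\sigma_j\in[0,1]$ and a \emph{backlog} $\beta_j$. The backlog is a measure of mass $1-\sigma_j$ on pairs $(a,y)$, where $a\in[j]$ is called the \emph{age} and $y$ is a string of $j$ blocks agreeing with $V_j$ outside the last $a$ blocks. Initially $V_0$ is empty, $\sigma_0=1$, and $\beta_0=0$.

For block $j$, abbreviate $Q_j=Q_j(\cdot|V_{j-1})$ and define
\begin{equation*}
\xi_j=\sigma_{j-1}\frac{dP_j(\cdot|V_{j-1})}{dQ_j},\qquad g_j=(\xi_j-1)^+ .
\end{equation*}
Let $\Pi_j$ be the sum of two measures. The first is obtained from $\beta_{j-1}$ by sending $(a,y)$ to $(a+1,yz)$ with $z\sim P_j(\cdot|y)$. The second puts mass $g_j(z)Q_j(dz)$ on $(1,V_{j-1}z)$. Since $\int\xi_j\,dQ_j=\sigma_{j-1}$,
\begin{equation}\label{eq:mass}
|\Pi_j|=1-\sigma_{j-1}+\int g_j\,dQ_j=\int(1-\xi_j)^+dQ_j .
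\end{equation}
Write $\wh\Pi_j=\Pi_j/|\Pi_j|$, with $\wh\Pi_j=0$ if $|\Pi_j|=0$. The block proceeds as follows, with fresh randomness for every draw.

\begin{itemize}
\item Using shared randomness, the terminals draw $Z_j\sim Q_j$. The controller applies its first $m_j-1$ actions in silence. Put $h_j=(1-\xi_j(Z_j))^+$ and $q_j=\min\{h_j,\rho\}$.
\item A shared coin makes the last stage of the block a \emph{slot} with probability $\rho$; otherwise that stage is silent too. In a slot, the encoder chooses to \emph{revise} with probability $q_j/\rho$.
\item In a revision, a pair $(a,y)\sim\wh\Pi_j$ is produced, and $(V_j,\sigma_j,\beta_j)=(y,1,0)$. If there is no revision, whether or not there is a slot, then
\begin{equation*}
V_j=V_{j-1}Z_j,\quad\sigma_j=\frac{1-h_j}{1-q_j},\quad\beta_j=\frac{h_j-q_j}{1-q_j}\,\wh\Pi_j .
\end{equation*}
\item The controller applies the last action of $V_j$.
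\end{itemize}

In a slot, the encoder first sends $a$ in unary, using $a+1$ bits, with $a=0$ meaning no revision. For a revision it draws $a$ from the marginal of $\wh\Pi_j$, and then conveys $y$ by Lemma~\ref{lem:pfr}. The target is $\wh\Pi_j(\cdot|a)$. The proposal continues the first $j-a$ blocks of $V_{j-1}$ according to $Q$, and is known to the controller. Every message depends only on noise up to its own stage. A revision rewrites the draft, though not the actions already applied.

After stage $n$ we make a \emph{closing revision}, which is never transmitted: with probability $1-\sigma_N$, the draft is replaced by a sample from $\beta_N/|\beta_N|$. Let $Y$ be the resulting string.

\smallskip
\emph{Step 2: The law of the final draft.}
Let $\mc G_j$ be the history through block $j$, and let $A_j$ be the event of a revision in block $j$. Given $\mc G_{j-1}$ and $Z_j$, this event has probability $q_j\le\rho$. By~\eqref{eq:mass},
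\begin{equation}\label{eq:conserve}
\EE\bigl[\one_{A_j}\wh\Pi_j+\beta_j\bigm|\mc G_{j-1}\bigr]=\EE[h_j\mid\mc G_{j-1}]\,\wh\Pi_j=\Pi_j .
\end{equation}
Let $\mu_j$ be the probability measure consisting of mass $\sigma_j$ at $V_j$ and the $y$-marginal of $\beta_j$. By~\eqref{eq:conserve}, $\EE[\mu_j|\mc G_{j-1}]$ is the $y$-marginal of $\Pi_j$ plus the mass $\min\{1,\xi_j(z)\}Q_j(dz)$ on $V_{j-1}z$. Since $\min\{1,\xi_j\}+g_j=\xi_j$, this is $\mu_{j-1}$ extended by the kernel $P_j$.

By induction, $\EE[\mu_j]$ is the law of the first $j$ blocks under $P^w$. Hence $Y\sim P^w$. Moreover, the chain rule gives $I_w=I'+I''$, where
\begin{equation*}
I'=\sum_j\EE[\sigma_{j-1}i_j(V_{j-1})],\quad
I''=\sum_j\EE\int i_j(y)\,d\beta_{j-1}.
\end{equation*}

\emph{Step 3: Rewritten actions and bits.}
Define
\begin{equation*}
S=\sum_{j=1}^N\EE[1-\sigma_j],\qquad C=\sum_{j=1}^N\EE\int\phi(1+g_j)\,dQ_j .
\end{equation*}
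The key estimate is
\begin{equation}\label{eq:drift}
\rho S+C\le I'.
\end{equation}
To prove it, write $x=\xi_j(Z_j)$. We claim that
\begin{equation}\label{eq:onestep}
\EE[\phi(\sigma_j)+\rho(1-\sigma_j)\mid\mc G_{j-1},Z_j]+\phi(\max\{x,1\})\le\phi(x).
\end{equation}
If $x\ge1-\rho$, then $q_j=h_j$ and $\sigma_j=1$, so~\eqref{eq:onestep} is clear. If $x<1-\rho$, then $\sigma_j$ equals $1$ with probability $\rho$ and $x/(1-\rho)$ otherwise. The left side of~\eqref{eq:onestep} is then
\begin{equation*}
\phi(x)+x\Bigl(\ln\frac1{1-\rho}-\rho\Bigr)-\rho^2 .
\end{equation*}
This is at most $\phi(x)$, because $0\le\ln\frac1{1-\rho}-\rho\le\frac{\rho^2}{1-\rho}$. Next, direct expansion gives
\begin{equation*}
\int\phi(\xi_j)\,dQ_j=\phi(\sigma_{j-1})+\sigma_{j-1}i_j(V_{j-1}).
\end{equation*}
Take expectations in~\eqref{eq:onestep} and sum over $j$. The terms $\EE\phi(\sigma_j)$ telescope, and $\phi(\sigma_0)=0$. This proves~\eqref{eq:drift}.

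Both measures on the left of~\eqref{eq:conserve} are scalar multiples of $\Pi_j$. So for any nonnegative functional $\Theta$ with $\Theta(t\pi)=t\,\Theta(\pi)$, $t\ge0$,
\begin{equation}\label{eq:homog}
\EE[\one_{A_j}\Theta(\wh\Pi_j)]+\EE[\Theta(\beta_j)]=\EE[\Theta(\Pi_j)].
\end{equation}
For $\Theta(\pi)=|\pi|$ this reads $\EE|\Pi_j|=\PP(A_j)+\EE[1-\sigma_j]$. We use two more choices.

\emph{Ages.} For $\Theta(\pi)=\int a\,d\pi$ we have $\Theta(\Pi_j)=\Theta(\beta_{j-1})+|\Pi_j|$. Summing~\eqref{eq:homog} shows that the ages of all revisions, including the closing one, have expected total
\begin{equation}\label{eq:ages}
\sum_j\PP(A_j)+S\le\rho N+S .
\end{equation}
Let $T$ count, with multiplicity, the draft entries that are rewritten after their stage has passed. A revision of age $a$ in block $j$ contributes at most $m_j-1+m(a-1)$, and a closing revision at most $ma$. By the exact total on the left of~\eqref{eq:ages},
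\begin{equation}\label{eq:T}
\EE[T]\le\rho(n-N)+mS\le\rho n\frac{m-1}{m}+\frac{mI_w}{\rho}.
\end{equation}

\emph{Divergences.} Let $\pi_a$ be the part of $\pi$ with age $a$. For the measures in question, all strings in $\pi_a$ share the prefix preceding their last $a$ blocks. Let $Q^a$ continue this prefix by $a$ blocks according to $Q$, and take
\begin{equation*}
\Theta(\pi)=\sum_a|\pi_a|\,\KL_e\bigl(\pi_a/|\pi_a|\bigm\|Q^a\bigr).
\end{equation*}
With $\bar g_j=\int g_j\,dQ_j$, the chain rule gives
\begin{equation*}
\Theta(\Pi_j)=\Theta(\beta_{j-1})+\int i_j(y)\,d\beta_{j-1}+\int g_j\ln\frac{g_j}{\bar g_j}\,dQ_j .
\end{equation*}
Sum~\eqref{eq:homog} and apply~\eqref{eq:residual} with $\theta=\rho$. The divergences in all uses of Lemma~\ref{lem:pfr} then have expected total at most $I''+\rho N+C/\rho$ nats.

There are $\rho N$ slots on average, and at most as many transmitted revisions. Adding the unary parts and the Elias parts of the messages, we get
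\begin{align}
\sum_t\EE[\ell(B_t)]&\le\rho N+(\rho N+S)+3\rho N\notag\\
&\quad+2(\log e)\bigl(I''+\rho N+C/\rho\bigr)\notag\\
&\le8\rho N+3I_w/\rho, \label{eq:bits}
\end{align}
by~\eqref{eq:drift} and $2\log e<3$.

Now average~\eqref{eq:T} and~\eqref{eq:bits} over $W$. Use~\eqref{eq:params} and~\eqref{eq:info}, together with $m-1<\varepsilon^2/(4\nu)$, $N\le n/m+1$, and $\rho\ge\varepsilon/2$. The result is
\begin{equation}\label{eq:totals}
\EE[T]\le n\varepsilon,\qquad\sum_t\EE[\ell(B_t)]\le\frac{22\,n\nu}{\varepsilon}+8 .
\end{equation}

\emph{Step 4: The actual system.}
Let $U_t$ be the applied actions. Let $\wt X_t^-$ and $\wt X_t$ be the virtual state at stage $t$, computed from $W$ and the draft, before and after any revision at that stage. Thus $\wt X_{t+1}^-=f_{t+1}(\wt X_t,U_t,W_{t+1})$.

Set $X_1=\wt X_1^-$. Given $(X_t,\wt X_t,U_t)$, take the coupling in Definition~\ref{def:influence}(i). Using fresh randomness, draw $X_{t+1}$ from the law of its first coordinate given that the second equals $\wt X_{t+1}^-$.

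The noise $W_{t+1}$ is independent of $W_{[t]}$, $X_{[t]}$, and all randomness of the code, taken together. Conditionally on these, $(X_{t+1},\wt X_{t+1}^-)$ therefore has the law of the coupling, and $X_{t+1}$ follows the system kernel. So the structural hypotheses of Lemma~\ref{lem:derand} hold, with $Z$ the shared randomness. The encoder supplied by that lemma observes only the actual states and the past messages.

Property (i) and the triangle inequality give
\begin{multline*}
\EE[c(X_t,U_t)+d(X_{t+1},\wt X_{t+1}^-)]\\
\le\EE[c(\wt X_t,U_t)+d(\wt X_t^-,\wt X_t)+d(X_t,\wt X_t^-)].
\end{multline*}
Since $d(X_1,\wt X_1^-)=0$, induction yields
\begin{equation}\label{eq:real}
\sum_{t=1}^n\EE[c(X_t,U_t)]\le\sum_{t=1}^n\EE[c(\wt X_t,U_t)+d(\wt X_t^-,\wt X_t)].
\end{equation}

Now follow the total cost of the current draft on the virtual system. By (ii), a revision at stage $t$ that rewrites $k$ past entries lowers the cost of the first $t-1$ stages by at most $Lk-d(\wt X_t^-,\wt X_t)$. Stage $t$ then adds $c(\wt X_t,U_t)$. The closing revision lowers the cost by at most $L$ per rewritten entry. If $J$ is the total virtual cost of $Y$, it follows that
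\begin{equation*}
\sum_{t=1}^n\bigl[c(\wt X_t,U_t)+d(\wt X_t^-,\wt X_t)\bigr]\le J+LT .
\end{equation*}
By Step 2, $\EE[J]\le nD$. So by~\eqref{eq:totals} and~\eqref{eq:real}, the actual cost is at most $D+\varepsilon L$. Lemma~\ref{lem:derand} and $22\ln2<16$ give $R_n(D+\varepsilon L)\le16F'/\varepsilon+9/n$.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:exact}}\label{sec:proof-prop-exact}

(a) The states are $[M]\cup\{\dagger\}$, the actions are $[M]$, and $X_1$ is uniform on $[M]$. If $X_t=\dagger$ or $U_t=X_t$, the cost is $1$ and $X_{t+1}=\dagger$. Otherwise the cost is $0$ and $X_{t+1}$ is uniform on $[M]$. A uniform action different from the state has cost $0$ and directed information $\log\frac M{M-1}$ per stage.

For any code, a silent stage with $X_t\ne\dagger$ has $U_t=X_t$ with conditional probability $1/M$. So a code of cost $0$ is almost surely never silent. In general, the event $U_t=X_t$ occurs at most once, so there are on average at most $M$ silent stages with $X_t\ne\dagger$. At cost at most $\varepsilon$, there are on average at least $(1-\varepsilon)n$ stages with $X_t\ne\dagger$. Each of these that is not silent carries a bit.

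\smallskip
(b) Let $x^*$ maximize $\psi$, and put $G=-\lceil x^*+\log\tau\rceil$. Then
\begin{equation*}
\EE[G]=-x^*-\psi^*,\qquad\PP(G<j)=\exp(-2^{-j-x^*}),\quad j\in\mathbb Z .
\end{equation*}
The states are i.i.d., and each is a vector $(X(u))_{u\in[M]}$ of independent copies of $G$. The actions are $[M]$, and $c(x,u)=\max_vx(v)-x(u)$.

Fix a code and a stage $t$. Condition on the past messages and the controller's private randomness, which are independent of $X_t$. The controller is then a map from a prefix-free set to $[M]$. Let $\ell_u\le\infty$ be the length of the shortest word mapped to $u$. By Kraft's inequality,
\begin{align*}
\PP\bigl(\max_u\{X_t(u)-\ell_u\}<j\bigr)&=\exp\Bigl(-2^{-j-x^*}\sum_u2^{-\ell_u}\Bigr)\\
&\ge\PP(G<j).
\end{align*}
Hence
\begin{equation}\label{eq:gumbel}
\EE[\ell(B_t)]\ge\EE[X_t(U_t)]-\EE[G].
\end{equation}

Let $G'$ be geometric on $\{0,1,\ldots\}$ with mean $\mu$. Its entropy is $\log(e\mu)+o(1)$ as $\mu\to\infty$. Also $-\log\PP(G=j)=j+1+x^*+o(1)$ as $j\to\infty$. Therefore
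\begin{equation*}
\KL(P_{G'}\|P_G)=\mu+1+x^*-\log(e\mu)+o(1).
\end{equation*}
For large $F$, continuity lets us choose $\mu$ so that this divergence is $F-\eta/2$. Then $\mu/F\to1$, and
\begin{equation*}
\EE[G']-\EE[G]=F+\log F+\kappa-\eta/2+o(1).
\end{equation*}
Condition $G'$ on a large finite range, so that its divergence and its mean each change by less than $\eta/4$.

Define a memoryless policy as follows. Suppose every $j$ in this range occurs at least $2^{-\eta/4}M\,\PP(G=j)$ times among the coordinates of the state. Then draw $G'$, and choose uniformly a coordinate with that value. Otherwise choose a uniform coordinate.

For every state, the action law has divergence at most $\KL(P_{G'}\|P_G)+\eta/4\le F$ from the uniform law. So $F_n(D)\le F$, where $D$ is the cost of this policy. By the law of large numbers and the integrability of $G$, the policy has $\EE[X(U)]\to\EE[G']$ as $M\to\infty$. Any code of cost at most $D$ has $\frac1n\sum_t\EE[X_t(U_t)]\ge\EE[X(U)]$. Taking $F$ and then $M$ large, the claim follows from~\eqref{eq:gumbel}.
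\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proof-thm-exact}

Both parts use stagewise simulation and Lemma~\ref{lem:derand}. At a given stage, let $P$ be the target, $Q'$ the proposal, and $r=dP/dQ'$.

\smallskip
(a) Take $F'$ close enough to $F_n(D)$ that $\nu<1$. The terminals share a sample from $Q'$. The encoder accepts it with probability $\min\{1,r\}$ and reports the decision in one bit. Put $g=(r-1)^+$ and $\bar g=\int g\,dQ'$. A rejection has probability $\bar g$, and is followed by Lemma~\ref{lem:pfr} with target density $g/\bar g$. The action then has law $P$.

Write $i=\KL_e(P\|Q')=\int\phi(r)\,dQ'$. Pinsker's inequality gives $\bar g\le\sqrt{i/2}$. By~\eqref{eq:residual} with $\theta=\sqrt\nu$, the expected length is at most
\begin{equation*}
1+3\sqrt{i/2}+2(\log e)\bigl(\sqrt\nu+i/\sqrt\nu\bigr).
\end{equation*}
The average of $i$ over stages and histories is at most $\nu$. By concavity, the rate is at most $1+(3/\sqrt2+4\log e)\sqrt\nu\le1+7\sqrt{F'}$.

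\smallskip
(b) We use Lemma~\ref{lem:pfr} with a different code for $K$. Let $\delta=\eta/5$, and choose an integer $b\ge1$ with $-\log(1-2^{-b})\le\delta$. For $\frac12<s<1$, put $A=2(1-2^{-b})(1-s)\ln2<1$ and
\begin{equation*}
\ell_k=\min\bigl\{\lceil s^{-1}\log(k/A)\rceil,\ b+2\lfloor\log k\rfloor+1\bigr\}.
\end{equation*}
The first entry is at least $1$, and it is at most $j$ for no more than $A2^{sj}$ values of $k$. Its Kraft sum is thus at most
\begin{equation*}
\sum_{j\ge1}A2^{sj}2^{-j-1}=\frac{A}{2(2^{1-s}-1)}\le1-2^{-b}.
\end{equation*}
The second entry has Kraft sum $2^{-b}$. So a prefix-free code with lengths $\ell_k$ exists.

Let $\Lambda$ be the mean of $\ell_K$ given $Y_K$, and write $r=r(Y_K)$. We claim that, once $s$ is close enough to $1$ in terms of $\delta$ alone,
\begin{equation}\label{eq:length}
\Lambda\le s^{-1}\log(r/A)+\psi^*+2\delta+\delta/r .
\end{equation}
By Lemma~\ref{lem:pfr}, $\PP(K>k\mid Y_K)\le e^{-k/(1+r)}$ for integers $k\ge0$. So $K$ is stochastically at most $1+(1+r)\tau$. Hence $\Lambda\le\EE\lceil x+\zeta\rceil$, where
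\begin{equation*}
x=s^{-1}\log(r/A),\qquad\zeta=s^{-1}\log\bigl(\tau+(1+\tau)/r\bigr).
\end{equation*}
Separating the cases $\zeta\le\delta+\log\tau$ and $\zeta>\delta+\log\tau$ gives
\begin{equation*}
\lceil x+\zeta\rceil\le\lceil x+\delta+\log\tau\rceil+(1+1/\delta)\,|\zeta-\log\tau| .
\end{equation*}
The first term has mean at most $x+\delta+\psi^*$. By dominated convergence, the second has mean at most $\delta$ when $r\ge r_0$ and $s\ge s_0$, for some $r_0$ and $s_0<1$ depending only on $\delta$. This proves~\eqref{eq:length} for $r\ge r_0$.

For $r<r_0$, the second entry of $\ell_k$ gives $\Lambda\le b+1+2\log(1+r_0)$. On the other side, $s^{-1}\log r+\delta/r$ is bounded below uniformly in $r$ and $s$, while $\log(1/A)\to\infty$ as $s\to1$. So~\eqref{eq:length} holds in this case too, for $s$ near $1$.

Average~\eqref{eq:length} using $\EE_P[1/r]\le1$, sum over stages, and let $F'\downarrow F_n(D)$. We obtain
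\begin{equation*}
R_n(D)\le\frac{F+\log(1/A)}{s}+\psi^*+3\delta+\frac1n .
\end{equation*}
For large $F$, take $s=1-(\log e)/F$. Then $\log(1/A)\le\log F-1+\delta$, so the right side is at most $F+\log F+\kappa+4\delta+o(1)+1/n$. The $o(1)$ term depends only on $F$ and $\delta$, and is below $\delta$ for large $F$.
\hfill$\square$

\section{Conclusion}

For systems of influence at most $L$, directed information controls the bit rate even when it is far below one bit per stage. A cost increase of $\varepsilon L$ allows a rate of order $F_n(D)/\varepsilon+1/n$, and the order $F_n(D)/\varepsilon$ is optimal in the worst case. For arbitrary systems at the exact cost level, the worst-case overhead is, up to $1/n$, one bit in the low-rate limit and $\log F+\kappa+o(1)$ in the high-rate limit.

We have not optimized the constant $16$, and the exact worst case at intermediate rates is not determined here. Theorem~\ref{thm:low} also does not cover open-loop unstable plants on unbounded state spaces, where an uncorrected action can have unbounded effect. It would be useful to replace Definition~\ref{def:influence} by a condition under which feedback repairs such errors at a bounded price in bits.

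\end{document}
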